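# Which Disagreement Cost Avoids Compounding Error? Tight Bounds for Tabular DRIL

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement-regularized imitation learning (DRIL) combines behavioral cloning with a cost derived from the variance of an ensemble. We determine its worst-case expected regret when the cost is any monotone function $\psi$ of the posterior variance. We consider tabular MDPs with known transitions, $S$ states, horizon $T$ and $N$ demonstrations. The expert may be stochastic, its action values at each state differ by at most a constant, and optimization is approximate.

For two actions, $S\gtrsim T^2$, $N\ge ST$ and the best weight on the cost, the regret is $\Theta(K(\psi)\,ST/N)$ for an explicit coefficient $K(\psi)$. This coefficient is bounded exactly when $\psi$ is comparable to the variance itself down to scale $1/T$, and DRIL is then minimax optimal. The standard deviation and every fixed thresholding of the variance lose a factor of at least $\sqrt T$. With the weight used in DRIL's original analysis, even exact optimization can incur regret $\Omega(ST^2/N)$.

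## 1 Introduction

A cloned policy that makes one mistake may reach states the demonstrations do not cover, where it makes more. Its regret can therefore grow quadratically with the horizon (Ross & Bagnell, 2010). When single mistakes are recoverable, querying the expert restores linear growth (Ross et al., 2011).

Brantley, Sun & Henaff (2020) proposed DRIL to obtain this benefit without queries. DRIL steers the learner toward states where an ensemble of cloned policies agrees. They prove a regret bound $O(\kappa\epsilon T)$, where $\epsilon$ is the optimization error and $\kappa$ depends on the problem and the ensemble. They bound $\kappa$ for one three-state MDP with a Beta posterior and leave other problems open. Their theorem concerns the raw variance, while their experiments threshold it.

We ask how good this guarantee can be made over all tabular problems, and whether the choice of variance matters. We allow any monotone transformation $\psi$ of the posterior variance and any weight on the resulting cost. We assume known transitions and two-sided recoverability, and prove three things.

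- **A lower bound for every cost.** Under an approximate optimization oracle, there are two-action problems with $S\gtrsim T^2$ on which the expected regret is $\Omega(K(\psi)ST/N)$, whatever the weight. Only costs comparable to the variance have bounded $K(\psi)$. For the standard deviation and for fixed thresholds, superlinear regret persists under exact optimization with worst-case tie-breaking.
- **A matching upper bound.** With a small enough weight and $A$ actions, the expected regret is $O(K(\psi)ST\log A/N)$. For the variance and fixed $A$ this is minimax optimal, with no $\kappa$ and no logarithm of $N$ or $T$. To our knowledge, the best published tabular bound with a $1/N$ rate for stochastic experts without queries is $O(ST^2\log N/N)$. That bound does not use recoverability (Rajaraman et al., 2020).
- **The weight must be small.** With the original weight, every exact minimizer has expected regret $\Omega(ST^2/N)$ on some problem with $S\gtrsim T$ and a deterministic optimal expert.

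## 2 Preliminaries

We consider an episodic MDP with $S$ states, $A\ge2$ actions and horizon $T$. The initial distribution and transitions are known. Policies are Markov, and policies, transitions and costs may depend on time. We write $x=(t,s)$ for a state together with its time step.

The task cost $C(x,a)\in[0,1]$ is fixed and unknown, and $J_{\rm C}(\pi)=\mathbb E_\pi\sum_{t=1}^T C(x_t,a_t)$. The dataset $\mathcal D$ consists of $N$ independent trajectories of an expert $\pi^\star$, which need not be deterministic or optimal. The *expected regret* of a learned policy $\hat\pi$ is $\mathbb E J_{\rm C}(\hat\pi)-J_{\rm C}(\pi^\star)$, where the expectation includes the draw of $\mathcal D$. We set
$$\eta=ST/N,$$
and $\gtrsim$ hides universal positive constants.

Let $Q^\star$ and $V^\star$ be the expert's cost-to-go functions, and let $\Delta(x,a)=Q^\star(x,a)-V^\star(x)$. The performance difference identity (Kakade & Langford, 2002) states that
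$$J_{\rm C}(\pi)-J_{\rm C}(\pi^\star)=\mathbb E_\pi\sum_{t=1}^T\Delta(x_t,a_t).\tag{1}$$

No learner can guarantee expected regret below order $\eta$ (Rajaraman et al., 2020), even when actions do not affect transitions. To see this for $N\ge S\ge2$, give $S-1$ absorbing states initial probability $1/(2N)$ each. Draw a deterministic two-action expert uniformly at random, and charge 1 for each disagreement with it. Each of these states is missing from $\mathcal D$ with probability at least $1/2$, so the average regret is at least $(S-1)T/(8N)$.

## 3 Algorithm

Let $n(x,a)$ and $n(x)$ be the visit counts in $\mathcal D$. Call $x$ *seen* if $n(x)\ge1$, and in that case put $\pi_{\mathcal D}(a|x)=n(x,a)/n(x)$.

As in Example 1 of Brantley et al. (2020), we draw the ensemble from a posterior and take the limit of a large ensemble. At $x$ the posterior is Dirichlet with parameters $n(x,a)+2/A$. Let $\bar p_x$ be its mean and let $I(p)=1-\sum_a p(a)^2$. The total posterior variance, divided by its value at an unseen state, is
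$$v(x)=\frac{3\,I(\bar p_x)}{(1-1/A)(n(x)+3)}\le\frac{3}{n(x)+3}.\tag{2}$$
Thus $v=1$ at unseen states and $v\le3/4$ at seen states. For $A=2$, the posterior is their Beta posterior and their uncertainty cost is $v/12$.

A *shape* is a nondecreasing function $\psi:(0,1]\to[0,1]$ with $\psi(0^+)=0$ and $\psi(1)=1$. It may depend on $T$. Given a shape and a weight $\lambda>0$, the objective is
$$J_{\rm alg}(\pi)=\underbrace{\sum_{x\text{ seen}}\frac{n(x)}N\,\big\|\pi(\cdot|x)-\pi_{\mathcal D}(\cdot|x)\big\|_{\rm TV}}_{J_{\rm BC}(\pi)}+\lambda\underbrace{\mathbb E_\pi\sum_{t=1}^T\psi(v(x_t))}_{J_{\rm U}(\pi)}.$$

**Algorithm 1** Tabular DRIL with shape $\psi$ and weight $\lambda$

1. **Input:** demonstrations $\mathcal D$ and the transitions.
2. Compute $\pi_{\mathcal D}$ at seen states and $v$ at all states.
3. Return an approximate minimizer of $J_{\rm alg}$.

For two actions, $\psi(v)=v$ and $\lambda=1/12$ give the objective analyzed by Brantley et al., with the cloning loss evaluated on $\mathcal D$. Their clipped cost with a fixed threshold is an affine function of $\psi(v)=\mathbb 1[v>q]$, so it is also covered.

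## 4 Analysis

### 4.1 Compounding Coefficient

**Assumption 1.** *(Two-sided recoverability)* $|Q^\star(x,a)-Q^\star(x,a')|\le u$ for all $x,a,a'$.

For an optimal expert this is the usual recoverability condition. In general it is stronger than the one-sided condition $\Delta\le u$ of Brantley et al.

**Definition 1.** With the convention $1/0=\infty$, let
$$B=\sup_{1/T\le v\le1}\frac{\psi(v)}v,\qquad M=\sup_{0<v\le1}v\cdot\min\Big\{T,\frac B{\psi(v)}\Big\},\qquad K(\psi)=\sqrt{BM}.$$

The quantity $B$ measures how much $\psi$ overcharges familiar states relative to unseen ones. The quantity $M$ measures how much variance a trajectory can accumulate while paying a cost of $B$. The definition and monotonicity give $1\le B\le M\le T$ and
$$\psi(v)\le B\Big(v+\frac1T\Big),\qquad v\le M\Big(\frac1T+\frac{\psi(v)}B\Big).\tag{3}$$

**Assumption 2.** *(Optimization oracle)* The algorithm returns some policy $\hat\pi$ with $J_{\rm alg}(\hat\pi)\le\min_\pi J_{\rm alg}(\pi)+\lambda B\eta$.

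In the original analysis, the oracle's tolerance has the same order as the bound on the expert's objective value. We follow that convention, with (4) below as the corresponding bound. For the variance, the tolerance is $\lambda S/N$ per time step.

### 4.2 Regret Bound

Call a policy *faithful* if it equals $\pi_{\mathcal D}$ at all seen states. Let $\sigma$ be the first time a trajectory reaches an unseen state, with $\sigma=\infty$ if it never does. Given $\mathcal D$, all faithful policies induce the same law up to arrival at time $\sigma$. Define
$$W_\psi(\pi)=\mathbb E_\pi\sum_{t\ge\sigma}\psi(v(x_t)),\qquad W_v(\pi)=\mathbb E_\pi\sum_{t\ge\sigma}v(x_t).$$

Empirical action frequencies are unbiased, but a planner that has seen them can steer toward states where their errors are harmful. The first lemma bounds this selection bias. Proofs are in Appendix A.

**Lemma 1.** *Let $\pi$ be a faithful policy chosen in any way from $\mathcal D$. Let $U$ be its expected number of visits to unseen states and let $W=\mathbb EW_v(\pi)$, both averaged over $\mathcal D$. Under Assumption 1, its expected regret is at most*
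$$u\Big((1+4\ln A)\,U+4\sqrt{UW\ln A}\Big).$$

The second lemma exhibits a faithful policy of low cost.

**Lemma 2.** *Let $\pi^\circ$ be the faithful policy that follows $\pi^\star$ at unseen states. Then*
$$\mathbb E\,\mathbb E_{\pi^\circ}\sum_{t=1}^T\frac1{n(x_t)+1}\le\frac{ST}{N+1}.$$

Together with (2) and (3), this gives
$$\Pr(\sigma\le T)\le\eta\ \text{ for faithful policies},\qquad \mathbb EW_\psi(\pi^\circ)\le4B\eta.\tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every shape $\psi$ and every $0<\lambda\le1/(2NT)$,*
$$\mathbb EJ_{\rm C}(\hat\pi)-J_{\rm C}(\pi^\star)\le55\,u\,K(\psi)\,\frac{ST}N\,\ln A.$$

For these weights the proof also shows that exact minimizers are faithful. One can therefore be computed by a single pass of backward dynamic programming.

### 4.3 Lower Bounds

Our main result is that $K(\psi)$ cannot be improved for any shape or weight. Below, $c_0$ is a sufficiently large universal constant.

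**Theorem 2.** *Let $T\ge16$, $S\ge c_0T^2$ and $N\ge ST$. For every shape $\psi$ there is a problem with $A=2$, $u=1$ and a stochastic expert such that, for every $\lambda>0$, some oracle satisfying Assumption 2 has*
$$\mathbb EJ_{\rm C}(\hat\pi)-J_{\rm C}(\pi^\star)\gtrsim K(\psi)\,\frac{ST}N.$$

In the construction, the learner passes through about $B$ unseen decision points. Each decision selects between two paths on which the expert flips fair coins. The estimation errors along a path have total standard deviation about $\sqrt{M/B}$, and the selection turns this noise into bias. The total is $B\sqrt{M/B}=K(\psi)$.

**Example 1.** Evaluating Definition 1 gives the following worst-case rates, in the regime of Theorem 2 and with the best weight.

| Cost | $\psi(v)$ | Expected regret, up to constants |
|---|---|---|
| Variance | $v$ | $ST/N$ |
| Standard deviation | $\sqrt v$ | $ST^{3/2}/N$ |
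| Power, $0<\gamma\le1$ | $v^\gamma$ | $ST^{2-\gamma}/N$ |
| Power, $\gamma\ge1$ | $v^\gamma$ | $ST^{3/2-1/(2\gamma)}/N$ |
| Clipped variance, $0<q<1$ | $\mathbb 1[v>q]$ | $\min\{T,\max\{1/q,\sqrt T\}\}\cdot ST/N$ |
| Indicator of unseen states | $\mathbb 1[v>3/4]$ | $ST^{3/2}/N$ |

Indeed, $B=M=T^{1-\gamma}$ for $\gamma\le1$. For $\gamma\ge1$ we have $B=1$ and $M=T^{1-1/\gamma}$. For a threshold, $B=\min\{T,1/q\}$ and $M=\max\{qT,B\}$.

**Corollary 1.** *In the regime of Theorem 2, a family of shapes admits an $O(ST/N)$ guarantee for all two-action problems with $u=1$ and all oracles satisfying Assumption 2 if and only if there is a constant $c\ge1$, independent of $T$, such that*
$$v/c\le\psi(v)\le cv\qquad\text{for all }v\in[c/T,1].$$

Theorem 2 uses the oracle's tolerance. The most natural alternatives to the variance also fail without it.

**Theorem 3.** *Fix $T\ge16$, a shape $\psi$ and $S\ge c_0T$, and let $N$ be sufficiently large. Each statement below holds on some problem with $A=2$ and $u=1$, for every $\lambda>0$.*

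*(a) If $B\ge200$, every exact minimizer of $J_{\rm alg}$ has expected regret $\gtrsim B\eta$.*

*(b) If $\psi(q)=0$ for some $q>0$, some choice of exact minimizer has expected regret $\gtrsim\sqrt{qT}\,\eta$.*

Under exact optimization with worst-case tie-breaking, the standard deviation and the indicator of unseen states thus still incur $\Omega(ST^{3/2}/N)$. Every fixed threshold incurs $\Omega(ST^{4/3}/N)$ for large $T$: use (a) if $q\le T^{-1/3}$ and (b) otherwise.

Finally, no shape can compensate for a constant weight.

**Theorem 4.** *Fix $\lambda>0$, $T\ge520(1+1/\lambda)$ and a shape $\psi$. For all sufficiently large $S$ and all $N\ge ST$, there is a problem with $A=2$, $u=1$ and a deterministic optimal expert on which every exact minimizer has*
$$\mathbb EJ_{\rm C}(\hat\pi)-J_{\rm C}(\pi^\star)\gtrsim\min\{1,\lambda\}\,\frac{ST^2}N.$$
*For $\psi(v)=v$ and $\lambda=1/12$, it suffices that $S\ge c_0T$.*

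## 5 Related Work

Ross & Bagnell (2010) established the quadratic bound for cloning, and Ross et al. (2011) obtained a linear bound with expert queries. The guarantee of Brantley et al. (2020) needs no queries and applies to general policy classes, but is conditional on $\kappa$. It also passes through the total variation error of the learned policy, which is typically of order $N^{-1/2}$ for a stochastic expert. We restrict attention to tabular problems and bound the bias directly.

The closest statistical results are those of Rajaraman et al. (2020). They prove the bound $O(ST^2\log N/N)$ for cloning a stochastic expert. They also prove $O(ST^{3/2}/N)$ for deterministic experts with known transitions, by a method that Swamy et al. (2022) extend to function approximation. We borrow from Rajaraman et al. the coupling of empirical cloning with the expert, the split at the first unseen state, and the use of many states of probability about $1/N$ in lower bounds.

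Rajaraman et al. (2021a) prove a constant-probability lower bound $\Omega(T^{3/2}/N)$ for all learners, on problems without constant recoverability. Their proof also uses a sum of random signs. Our hard problems have $u=1$, so the variance cost solves them at rate $ST/N$ and the loss is due to the choice of cost. Rajaraman et al. (2021b) show that under recoverability, expert queries give regret $\tilde O(uST/N)$, while learners with no interaction still incur $\Omega(ST^2/N)$.

Foster et al. (2024) analyze log-loss cloning for general classes, with $N^{-1/2}$ rates for stochastic experts, and also use a two-sided recoverability condition. Viano et al. (2026) and Sriraman et al. (2026) identify further benefits of querying the expert. Zhou et al. (2026) study fast rates for regularized adversarial imitation. Our results concern a cost that is computed once from the demonstrations.

Two alternatives in Example 1 have established counterparts. Penalties on the scale of a standard deviation are standard in offline reinforcement learning (Jin et al., 2021), and Wang et al. (2019) build a reward from an estimate of the expert's support. Lemma 1 applies the information-theoretic approach to selection bias of Russo & Zou (2016). It works here because a faithful planner can use at most $\ln A$ nats of information per visit to an unseen state.

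## 6 Conclusion

For recoverable tabular problems with approximate optimization, the worst-case regret of DRIL at its best weight is governed by a coefficient that depends only on the shape of its cost and the horizon. Costs that decay more slowly than the variance can push the learner into unseen states. Costs that decay faster can let it accumulate estimation error cheaply. The variance avoids both failures and, for a fixed number of actions, attains the minimax rate.

Several questions remain. We do not know the worst-case regret of exact minimizers for $\psi(v)=v^\gamma$ with $\gamma>1$. The optimal rate requires $\lambda=O(1/T)$, but we prove it only for $\lambda\le1/(2NT)$. Our bounds are in expectation, and they do not cover finite ensembles, thresholds chosen from the data, or function approximation.

## A Proofs

### A.1 Proof of Lemma 1

Let $P$ be the joint law of $\mathcal D$ and one trajectory of $\pi$. Let $P_0$ be the corresponding law for the faithful policy that acts uniformly at unseen states. The likelihood ratio $dP/dP_0$ is at most $A$ raised to the number of unseen visits. Hence
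$$\mathrm{KL}(P\|P_0)\le U\ln A.\tag{5}$$

Put $\xi(x)=\sum_a\pi_{\mathcal D}(a|x)\Delta(x,a)$ at seen states and $\xi(x)=0$ elsewhere. Since $|\Delta|\le u$, identity (1) bounds the expected regret by $uU+\mathbb E_P\sum_t\xi(x_t)$.

Under $P_0$, the demonstrations and the learner's trajectory can be generated together, one time step at a time. Let $\mathcal F_t$ record all their states through time $t$ and all their actions before time $t$. Given $\mathcal F_t$, the count $n=n(x_t)$ is known, and the $n$ demonstrated actions at $x_t$ are independent draws from $p=\pi^\star(\cdot|x_t)$. Write $\mathbb E_t$ for this conditional expectation under $P_0$.

We have $\mathbb E_t\xi(x_t)=0$ and $\{t<\sigma\}\in\mathcal F_t$. The data and the trajectory up to $\sigma$ have the same law under $P$ and $P_0$, so
$$\mathbb E_P\sum_{t<\sigma}\xi(x_t)=0.$$

It remains to treat the times after $\sigma$. Suppose $n\ge1$. Two independent draws from $p$ differ with probability $I(p)$, so Assumption 1 gives
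$$\mathbb E_t\xi(x_t)^2\le\frac{u^2I(p)}{2n}.$$

The posterior mean is a mixture of $\pi_{\mathcal D}(\cdot|x_t)$ and the uniform distribution, with weights $n/(n+2)$ and $2/(n+2)$. The function $I$ is concave and is maximized by the uniform distribution. Also $\mathbb E_tI(\pi_{\mathcal D}(\cdot|x_t))=(1-1/n)I(p)$. Therefore
$$\mathbb E_tv(x_t)\ge\frac{3(n+1)I(p)}{(n+2)(n+3)}\ge\frac{I(p)}{2n}\ge\frac{\mathbb E_t\xi(x_t)^2}{u^2}.\tag{6}$$

For $0<\theta\le1/4$, let $y_t=\theta\xi(x_t)/u-4\theta^2v(x_t)$. Then $y_t\le1$ and
$$y_t^2\le2\theta^2\xi(x_t)^2/u^2+2\theta^2v(x_t).$$
The inequality $e^y\le1+y+y^2$ for $y\le1$, together with (6), gives $\mathbb E_te^{y_t}\le1$.

Let $Y$ be the sum of $y_t$ over times $t>\sigma$ at which $x_t$ is seen. Whether a time is included is determined by $\mathcal F_t$, and $y_t$ is determined by $\mathcal F_{t+1}$. Thus $\mathbb E_{P_0}e^Y\le1$. The Donsker–Varadhan inequality $\mathbb E_PY\le\mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^Y$ and (5) now yield
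$$\mathbb E_P\sum_{t>\sigma}\xi(x_t)\le u\Big(4\theta W+\frac{U\ln A}\theta\Big).$$
If $U=0$, the left side is zero. Otherwise take $\theta=\min\{1/4,\sqrt{U\ln A/(4W)}\}$. The right side is then at most $u(4\sqrt{UW\ln A}+4U\ln A)$. ∎

### A.2 Proof of Lemma 2

Generate the learner's trajectory together with the demonstrations $(x_t^i,a_t^i)$. At a seen state, the learner copies the action of a uniformly chosen demonstration at that state. At an unseen state, it draws an independent action from $\pi^\star$. All transitions are drawn independently.

Fix a target $x=(t_0,s)$ and $z\in[0,1]$. Let $h(y)$ be the probability that the expert reaches $x$ from $y$, and let $h(y,a)$ be this probability when the first action is $a$. For $t\le t_0$, define
$$\Phi_t=h(x_t)\prod_{i=1}^N\big(1-z\,h(x_t^i)\big).$$

We claim that $\Phi_t$ is a supermartingale. Averaging $\Phi_{t+1}$ over the transitions gives $h(x_t,a_t)\prod_i(1-zh(x_t^i,a_t^i))$.

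- If $x_t$ is unseen, these factors are conditionally independent, and the mean of the product is $\Phi_t$.
- If the learner copies demonstration $i$, only its factor and the $i$th factor are dependent. With $H=h(x_t,a_t^i)$, their product has mean $\mathbb EH-z\mathbb EH^2\le\mathbb EH\,(1-z\mathbb EH)$.

This proves the claim. Let $d$ be the probability that the expert visits $x$. Comparing $\Phi_{t_0}$ with $\Phi_1$ gives
$$\mathbb E\big[\mathbb 1[x_{t_0}=x](1-z)^{n(x)}\big]\le d(1-zd)^N.$$
Integrating over $z\in[0,1]$ gives $\mathbb E\big[\mathbb 1[x_{t_0}=x]/(n(x)+1)\big]\le1/(N+1)$. Sum over the $ST$ targets. ∎

### A.3 Proof of Theorem 1

Let $\tilde\pi$ be the faithful policy that agrees with $\hat\pi$ at unseen states, and put $\delta=NJ_{\rm BC}(\hat\pi)$. Their trajectories can be coupled to differ with probability at most
$$\sum_{x\text{ seen}}\|\hat\pi(\cdot|x)-\pi_{\mathcal D}(\cdot|x)\|_{\rm TV}\le\delta.$$
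Hence $J_{\rm U}(\hat\pi)\ge J_{\rm U}(\tilde\pi)-T\delta$. By (1), their regrets differ by at most $2uT\delta$. Since $\lambda\le1/(2NT)$,
$$J_{\rm alg}(\hat\pi)/\lambda\ge T\delta+J_{\rm U}(\tilde\pi).$$
In particular, an exact minimizer has $\delta=0$.

By Assumption 2, the left side is at most $J_{\rm U}(\pi^\circ)+B\eta$. The policies $\tilde\pi$ and $\pi^\circ$ pay the same expected cost before $\sigma$. Cancelling it and using (4) gives
$$\mathbb E\big[T\delta+W_\psi(\tilde\pi)\big]\le5B\eta.$$

Apply Lemma 1 to $\tilde\pi$. Unseen states cost 1, so $\mathbb E[T\delta]+U\le5B\eta$. By (3) and (4), $W\le M(\eta+5\eta)=6M\eta$. The expected regret of $\hat\pi$ is therefore at most
$$u\eta\Big(5B(1+4\ln A)+4\sqrt{30BM\ln A}\Big)\le55\,uK(\psi)\,\eta\ln A,$$
where we used $B\le K(\psi)$ and $A\ge2$. ∎

### A.4 Conventions for the Lower Bounds

The actions are $0$ and $1$. At a *coin state*, the expert acts uniformly and the action does not affect the transition. Everywhere else the expert plays $0$. We pad each problem to $S$ states with unreachable states.

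Each problem has a *hub* and an absorbing *sink*, and actions have no effect at either. Unless stated otherwise, an episode starts at each with probability $1/2$. The hub is never re-entered. In every construction it is left with probability at most $1/(2T)$ per step, so its occupancy always lies in $[1/4,1/2]$.

Let $\mathcal E$ be the event that at least $N/4$ demonstrations start at the sink. With the initial distribution above, Hoeffding's inequality gives $\Pr(\mathcal E^c)\le e^{-N/8}$. We use two further facts.

**(F1)** A binomial variable with mean $\mu$ lies in $[\mu/2,3\mu/2]$ with probability at least $1-4/\mu$, by Chebyshev's inequality.

**(F2)** Suppose $n_b\ge1$ demonstrations traverse a path of $L$ coin states, for two disjoint paths $b=0,1$. Define the *score* $Z_b$ as the sum of $\pi_{\mathcal D}(1|x)-1/2$ along path $b$. Given the demonstrations' state sequences, the scores are independent, and $n_bZ_b$ is a sum of $n_bL$ independent uniform $\pm1/2$ variables. Jensen's and Khintchine's inequalities give
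$$\mathbb E\max\{Z_0,Z_1\}=\tfrac12\mathbb E|Z_0-Z_1|\ge\tfrac12\mathbb E|Z_0|\gtrsim\sqrt{L/n_0}.$$

### A.5 Proof of Theorem 2

**Parameters.** Choose $v_1$ such that $\Lambda=\min\{T,B/\psi(v_1)\}$ satisfies $v_1\Lambda\ge M/2$. Set
$$k=\lceil B/32\rceil,\qquad L=\lceil\Lambda/(8k)\rceil,\qquad\nu=\lceil64/v_1\rceil.$$
Using $k\le B\le M$, $\Lambda\le T$ and $T\ge16$, we get
$$k\nu\le130T,\qquad k(L+3)\le T/2,\qquad kL\,\psi(v_1)\le2B.\tag{7}$$

**The problem.** There are $k$ rounds. Round $r$ has a set $\Gamma_r$ of gates, a junction $j_r$, a fork $f_r$, and two lanes. Each lane is a path of $L$ coin states. We take $|\Gamma_1|=\lfloor S/2\rfloor$ and $|\Gamma_r|=48k\nu$ for $r\ge2$. The transitions are as follows.

- The hub moves to each gate of $\Gamma_1$ with probability $1/(12N)$ and to the start of each lane with probability $4\nu/N$. Otherwise it stays.
- At a gate of $\Gamma_r$, action $0$ leads to the sink and action $1$ leads to $j_r$.
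- At $j_r$, action $0$ leads to $j_{r+1}$ (the sink if $r=k$) and action $1$ leads to $f_r$.
- At $f_r$, action $b$ leads to the start of lane $b$ of round $r$.
- The end of either lane leads to a uniform gate of $\Gamma_{r+1}$ (the sink if $r=k$).

By (7), there are $O(T^2)$ states outside $\Gamma_1$. For $c_0$ large, the problem therefore fits in $S$ states and satisfies the condition on the hub.

The task cost is $C(x,a)=a$ in lanes and $1/2$ elsewhere. From any state the expert pays $1/2$ per step in expectation, so $u=1$. The expert never visits a junction or a fork.

**The policy.** A *run* is a lane together with a starting time. The same demonstrations visit every state of a run. Call a run *good* if their number lies in $[\nu/8,6\nu]$. By (2), all states of a good run have $v\le v_1$.

Define a faithful policy $\pi^\sharp$ by the following choices at unseen states.

- At a gate, play $1$.
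- At a junction, go to the fork exactly when both runs that would follow it are good.
- At a fork, choose the run with the larger score.
- Elsewhere, act uniformly.

**The policy is within tolerance on $\mathcal E$.** All policies pay the same uncertainty cost in the hub and on episodes that start at the sink. Costs are nonnegative and $J_{\rm BC}(\pi^\sharp)=0$. It thus suffices to show that $\pi^\sharp$ pays at most $B\eta$ in expectation after leaving the hub.

On $\mathcal E$ the sink has $v\le1/T$, so all visits to it cost at most $B$ in total. A trajectory that leaves the hub through $\Gamma_1$ pays at most $3k+kL\psi(v_1)+B\le6B$. Such trajectories have probability at most $\eta/24$.

A trajectory that moves from the hub directly into a lane pays at most $T$. Such trajectories have probability at most $8k\nu T/N\le1040T^2/N$. The total is at most $B\eta/4+1040T^3/N\le B\eta$.

The oracle may therefore return $\pi^\sharp$ on $\mathcal E$ and an exact minimizer otherwise, for any $\lambda>0$.

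**The policy visits many forks.** Condition on the learner entering a specified gate of $\Gamma_1$ at a specified time $t\in[2,T/2]$. This event is independent of $\mathcal D$. By (7), there is time to complete all rounds.

The entry gate is seen with probability at most $1/24$. After a pair of good runs, at most $12\nu$ of the next $48k\nu$ gates are seen. The learner therefore meets a seen gate in some later round with probability at most $1/4$. For each $r$, the probability that it reaches $j_r$ and that $\mathcal E$ holds is thus at least $1/2$.

Fix $r$. Reveal the demonstrations that leave the hub for $\Gamma_1$ or for a lane of an earlier round. Also reveal the learner's state sequence up to $j_r$, which depends on $\mathcal D$ only through those demonstrations. Let $N'$ be the number of unrevealed demonstrations, and note that $\mathcal E$ implies $N'\ge N/4$.

The unrevealed demonstrations are independent, and each is conditioned on an event of probability at least $1/2$. Each therefore enters a specified run of round $r$ with probability in $[\nu/N,4\nu/N]$. When $N'\ge N/4$, the count of that run is binomial with mean in $[\nu/4,4\nu]$. Since $\nu\ge64$, (F1) shows that both runs ahead of the learner are good with probability at least $1/2$.

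The learner thus reaches each $f_r$ with probability at least $1/4$. It enters $\Gamma_1$ by time $T/2$ with probability $\gtrsim\eta$. Its expected number of fork visits followed by a complete run is therefore $\gtrsim k\eta$.

**Each fork visit adds bias.** The regret of $\pi^\sharp$ is the sum over runs of the probability of entering the run times its score. Here scores are truncated at the horizon, and unseen runs have score zero.

Condition on the demonstrations' state sequences. Entries directly from the hub contribute zero in expectation. The two lanes of a round have the same length and the same exit distribution, so the probability of visiting a fork at a given time does not depend on the coins. Every fork visit therefore makes a nonnegative expected contribution. By (F2), each visit followed by a complete run contributes $\gtrsim\sqrt{L/\nu}$. The expected regret of $\pi^\sharp$ is thus
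$$\gtrsim\eta\,k\sqrt{L/\nu}=\eta\sqrt{k\cdot kL/\nu}\gtrsim\eta\sqrt{B\Lambda v_1}\gtrsim\eta\sqrt{BM}.$$
Changing the output on $\mathcal E^c$ alters this by at most $Te^{-N/8}\le8\eta/S$, which is absorbed for $c_0$ large. ∎

### A.6 Proof of Corollary 1

By Theorems 1 and 2, such a guarantee holds exactly when $K(\psi)$ is bounded independently of $T$.

Suppose $K(\psi)\le K_0$. Then $B\le K_0$ and $M\le K_0^2$. For $v\ge2K_0^2/T$, the definition of $B$ gives $\psi(v)\le K_0v$. For these $v$ we also have $vT>M$, so the definition of $M$ forces $vB/\psi(v)\le M$. Hence $\psi(v)\ge v/K_0^2$, and we may take $c=2K_0^2$.

Conversely, suppose the stated inequalities hold. If $T<c$, then $K(\psi)\le T<c$. Otherwise monotonicity gives $B\le c^2$. Treating $v<c/T$ and $v\ge c/T$ separately then gives $M\le\max\{c,cB\}\le c^3$. ∎

### A.7 Proof of Theorem 3

**Part (a).** Choose $v_0\in[1/T,1]$ with $\psi(v_0)/v_0\ge B/2$. Then $v_0\le1/100$. Set $\ell=\lfloor1/(4v_0)\rfloor$ and $m=\lfloor B/200\rfloor$, so that $1/(8v_0)\le\ell\le T/4$.

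Take between $S/8$ and $S/4$ gates, divided into groups of size $\ell$. The hub moves to each gate with probability $1/N$. Each group has its own corridor of $\ell$ coin states leading to the sink. At a gate, action $0$ enters the group's corridor and action $1$ enters a common chain of $m$ states. In the chain, action $1$ advances, eventually to the sink, and action $0$ leads to an absorbing trap. The expert never visits the chain or the trap.

The task cost is 1 for playing $1$ in the chain and zero otherwise. Thus $V^\star=0$ and $u=1$. Take $N\ge ST$ large enough that $T\psi(12/N)\le1$ and $e^{-N/8}\le1/48$.

Fix a gate and a time $t\in[2,T/2]$, and consider four events.

1. The gate is unseen at time $t$. This fails with probability at most $1/2$.
2. At most $4\ell$ demonstrations enter its corridor at time $t+1$. The mean is at most $\ell/2$, so this fails with probability at most $1/8$.
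3. At least a quarter of the states on that traversal satisfy $(\bar p_x(1)-1/2)^2\le1/8$. Given the count $n$, the left side has mean $n/(4(n+2)^2)\le1/32$. Two applications of Markov's inequality bound the failure probability by $1/3$.
4. The event $\mathcal E$ holds. This fails with probability at most $1/48$.

All four hold with probability at least $1/48$. In that case, the states in item 3 have $v\ge3/(2(4\ell+3))\ge v_0$. The corridor therefore has uncertainty cost at least $\ell\psi(v_0)/4\ge B/64$.

Following the whole chain and then staying in the sink costs at most $m+1\le B/100$. Entering the trap costs at least $T/2-m>m+1$. The whole chain is thus the unique cheapest continuation from the gate.

Changing actions at unseen gates and in the chain does not affect $J_{\rm BC}$. Every exact minimizer must therefore take this continuation, and it pays task cost $m$. Task costs are nonnegative, so summing over gates and times gives expected regret $\gtrsim m\eta\gtrsim B\eta$.

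**Part (b).** Let $\nu=\lceil16/q\rceil$ and $N\ge\max\{ST,4\nu\}$. There are two absorbing coin states $y_0,y_1$, each with initial probability $\nu/N$, taken from the sink's share.

There are also $\lfloor S/4\rfloor$ gates. The hub moves to each with probability $1/(2N)$, but only for arrival times $t\le T/2-2$. At a gate, action $0$ leads through two states private to that gate and then to the sink. Action $1$ leads to a common fork, where action $b$ leads to $y_b$. The task cost is $a$ at $y_0$ and $y_1$ after time $T/2$, and $1/2$ otherwise. Again $u=1$.

Choose a minimizer that clones at $y_0,y_1$, acting uniformly if they are unseen. Let its other decisions depend only on the demonstrations' state sequences and the costs $\psi(v(x))$. Flipping all coins preserves these quantities and negates the regret. Given the state sequences, this minimizer therefore has expected regret zero.

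By (F1), with probability at least $1/2$ the counts of both $y_0$ and $y_1$ lie in $[\nu/2,3\nu/2]$. On this event both states have $v\le q$, so their uncertainty cost is zero at all times. On this event, change the fork to choose the state with the larger score after time $T/2$. The policy remains an exact minimizer, and its probability of reaching the fork does not depend on the coins.

On the same event, action $1$ at an unseen gate incurs further uncertainty cost 1, whereas action $0$ incurs at least 2. The minimizer therefore plays $1$. Each gate is seen with probability at most $1/4$, so the probability that the event holds and the learner reaches the fork is $\gtrsim\eta$. By (F2), the expected regret is $\gtrsim\eta\sqrt{T/\nu}\gtrsim\eta\sqrt{qT}$. ∎

### A.8 Proof of Theorem 4

Set $\ell=\lceil128(1+1/\lambda)\rceil\le T/4$ and $g=\lfloor(S-3)/\ell\rfloor$. Take $S$ large enough that $g\ge32T$ and $T\psi(24/g)\le1$. For $\psi(v)=v$ and $\lambda=1/12$, both conditions follow from $S\ge c_0T$.

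The hub moves to a state $y$ with probability $g/N$. At $y$, action $0$ enters a uniformly chosen one of $g$ disjoint corridors. Each corridor has $\ell$ states and ends at the sink, and actions have no effect in it. Action $1$ stays at $y$ and has task cost 1. All other task costs are zero. The expert always plays $0$, so it is optimal and $u=1$.

At each time $t\ge2$, the count of $y$ is binomial with mean in $[g/4,g/2]$. By (F1) and a union bound, with probability at least $1/2$ all these counts lie in $[g/8,3g/4]$. Fix such a dataset and put $w=gT/N$.

Consider the policy that always stays at $y$ and clones elsewhere. Its cloning loss is at most $w$. Its expected uncertainty cost after leaving the hub is at most $wT\psi(24/g)\le w$. Beyond the cost common to all policies, its objective is therefore at most $(1+\lambda)w$.

At any departure time, at least a quarter of the corridors are unseen along their whole traversal. Leaving $y$ by time $T-\ell$ therefore has expected uncertainty cost at least $\ell/4$. If an exact minimizer does so with probability $\rho$, then
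$$\lambda\rho\,\ell/4\le(1+\lambda)w,\qquad\text{so}\qquad\rho\le w/32.$$

Every policy reaches $y$ by time $T/2$ with probability at least $w/16$. Hence, with probability at least $w/32$, the minimizer plays $1$ at $y$ for at least $T/4$ steps. Its regret on this dataset is at least $wT/128$, although plain cloning has regret zero on the same dataset.

Regret is nonnegative on every dataset, and $g\gtrsim\min\{1,\lambda\}S$. The expected regret is therefore at least
$$\frac{gT^2}{256N}\gtrsim\min\{1,\lambda\}\frac{ST^2}N.\qquad∎$$
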